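# Determinization of Turing machines over finitely homogeneous atoms: a dichotomy for hereditarily finite alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine over which finitely homogeneous atoms, with recursively enumerable age, Turing machines determinize on all hereditarily finite input alphabets. States and work alphabets may be arbitrary orbit-finite sets, and for atoms with least supports the restriction on inputs is void. The answer is a Helly property: for every such alphabet, the orbit of a word must be determined by its subwords of bounded length. Equivalently, for no prime $p$ do the atoms contain arbitrarily many $p$-cycles that can be rotated independently. When this condition fails, some language in nondeterministic polynomial time forces every machine recognizing it to have exponentially many accepting runs. The main tool is a theorem showing that finite homogeneity forces equivariant computation to be local. We also prove that the condition is undecidable for atoms given by a universal sentence.

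## 1. Introduction

A Turing machine *with atoms* handles letters built from the elements of a fixed infinite structure $\mathbb A$, and its transitions are invariant under the automorphisms of $\mathbb A$. An input alphabet is *standard* if nondeterministic and deterministic machines recognize the same languages over it.

Bojańczyk, Klin, Lasota and Toruńczyk [3] found a nonstandard alphabet over the equality atoms $(\mathbb N,=)$, using a variant of the CFI construction [4]. In particular, P differs from NP over these atoms. Over $(\mathbb Q,<)$, in contrast, machines determinize. The standard alphabets over the equality atoms were then characterized in [9] by means of constraint satisfaction. Lasota [10] gave an elementary proof of the underlying collapse: a coset template whose CSP has a local equivariant algorithm is 2-Helly.

This leaves the question of *which property of the atoms* is responsible for determinization. We study it for the usual class of atoms, the structures that are homogeneous over a finite relational vocabulary. We assume that the age is recursively enumerable, which is necessary for determinization. We also assume that input letters are hereditarily finite sets. For atoms with least supports, or more generally with weak elimination of imaginaries, every orbit-finite alphabet is of this kind up to isomorphism.

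Under these assumptions, Theorem 1 shows that exactly one of the following holds.

* For every prime $p$, only boundedly many $p$-cycles of atoms can be rotated independently. Then every input alphabet has a Helly property and is standard.
* For some prime $p$ there is no such bound. Then some language in NP needs $2^{\Omega(n)}$ accepting runs on inputs of length $n$, for infinitely many $n$, however much time the machine is given.

Since $2^{O(n)}$ accepting runs always suffice, there is no intermediate case. We know of no earlier exponential lower bound of this kind, even over the equality atoms. For finitely bounded atoms, the dichotomy either separates P from NP outright or reduces the question to the classical one (Corollary 1). Which case holds is undecidable (Theorem 2).

The hard language is a CFI construction modulo $p$, as in [3, 4, 10]. The difficulty lies in *locality*. In [10], locality is part of the definition of an algorithm, and over the equality atoms it follows from the existence of least supports. Over general atoms, a work letter is an equivalence class of tuples, and nothing obvious prevents it from depending on the whole input. Such dependence does occur when the atoms form a vector space, where one cell can hold the sum of all input vectors.

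Our main technical result, Proposition 2, excludes this along indiscernible sequences in *every* finitely homogeneous structure. It starts from Macpherson's idea of applying a Ramsey theorem to representatives of equivalence classes, which he used to show that these structures interpret no infinite group [11]. We combine this idea with a counting argument.

The Helly property used here amounts to finiteness of the arity of a permutation group [6]. That it can fail for sets built from a finitely homogeneous structure goes back to Cherlin and Lachlan [5]. See [1] for related obstructions.

## 2. Preliminaries

### 2.1. Atoms and alphabets

Throughout, $\mathbb A$ is a countable structure over a finite relational vocabulary, and $r\ge2$ bounds the arities of its relations. We assume that every isomorphism between finite substructures extends to an automorphism. Such a structure is called *finitely homogeneous*, and its elements are *atoms*. We write $G=\mathrm{Aut}(\mathbb A)$ and $[n]=\{1,\dots,n\}$.

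The *age* of $\mathbb A$ is the class of finite structures that embed into it. The atoms are *finitely bounded* if the age is defined by a universal sentence.

An *orbit-finite set*, or *alphabet*, is a $G$-set with finitely many orbits in which every element has a finite *support*, that is, a finite set of atoms whose pointwise stabilizer fixes the element [2]. Every orbit is then an equivariant image of an orbit of tuples of atoms. We fix such a presentation for each orbit. A *name* of an element is a tuple mapped to it, tagged with the number of its orbit. An element may have infinitely many names.

**Fact 1.** *Let $X$ be orbit-finite.*

1. *Two equally long sequences of names are in the same orbit whenever their restrictions to every set of at most $r$ positions are.*
2. *The set $X^n$ has $2^{O(n^r)}$ orbits.*

Indeed, the orbit of a sequence of names is determined by its tags and its atomic formulas, and each atomic formula involves at most $r$ names.

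An alphabet is *hereditarily finite* if its letters are built from atoms by finitely nested finite sets. We write $\mathrm{at}(b)$ for the set of atoms occurring in a letter or word $b$. The *dimension* of the alphabet is the maximum of $|\mathrm{at}(b)|$ over its letters. Note that $gb$ depends only on the restriction of $g\in G$ to $\mathrm{at}(b)$.

The atoms have *weak elimination of imaginaries* if every element $x$ of an orbit-finite set has a finite support with only finitely many images under the stabilizer of $x$. A least support has this property. Names can then be chosen so that each element has finitely many of them. Replacing every element by its set of names shows that, over such atoms, every alphabet is isomorphic to a hereditarily finite one.

### 2.2. Helly alphabets

**Definition 1.** An alphabet is *$k$-Helly* if two equally long words are in the same orbit whenever their restrictions to every set of at most $k$ positions are. It is *Helly* if it is $k$-Helly for some $k$.

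Borrowing a term from [10], call a pair of words of length $n$ an *anomaly* if they lie in different orbits, but deleting any one position from both puts them in the same orbit. By passing to a minimal distinguishing set of positions, one sees that an alphabet is Helly exactly when its anomalies have bounded length.

### 2.3. Ramsey theorems

The *pattern* of $r$ rationals is the total preorder that they induce on $[r]$. Let $\Pi$ be the finite set of patterns. An $r$-tuple of points of $\mathbb Q^M$ has one pattern in each coordinate, and these form its *pattern word* in $\Pi^M$. The *reduction* of a word is obtained by keeping only the first occurrence of each letter.

**Fact 2.**

1. (Erdős–Rado.) *Let an equivalence relation on increasing $f$-tuples of rationals be invariant under order automorphisms. Then, for some $J\subseteq[f]$, two tuples are equivalent exactly when they agree on $J$.*
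2. (Product Ramsey theorem.) *For every finite colouring of the $r$-tuples of points of $\mathbb Q^M$ and every $N$, there is a product of $M$ sets of size $N$ on which the colour of an $r$-tuple depends only on its pattern word.*
3. (Graham–Rothschild.) *For every finite set $C$ and every $s\ge1$ there is $m$ with the following property. For all $M\ge m$ and $\chi:\Pi^M\to C$, there is a surjection $h:[M]\to[s]$ such that, for $u\in\Pi^s$, the colour $\chi(u\circ h)$ depends only on the reduction of $u$.*

For (1) and (2) see [8]. In (1), the canonical Ramsey theorem gives the conclusion on an infinite subset of $\mathbb N$, and invariance extends it to $\mathbb Q$.

For (3), call a surjection $[M]\to[t]$ *rigid* if its values first appear in increasing order. The theorem of [7] says that for $t\le s$, a fixed number of colours and large $M$, every colouring of the rigid surjections $[M]\to[t]$ is constant on those that factor through some rigid $h:[M]\to[s]$. Colour a rigid $h':[M]\to[t]$ by the function $v\mapsto\chi(v\circ h')$ on injective words $v\in\Pi^t$, and apply this theorem successively for $t=1,\dots,s$. Every word is its reduction composed with a rigid surjection, so (3) follows.

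## 3. Independent cycles

**Definition 2.** Let $p$ be a prime. A *$p$-cycle* in an orbit-finite set $X$ is a $p$-tuple $a$ of distinct elements of $X$. We write $\sigma a$ for its cyclic shift. A finite family of disjoint $p$-cycles is *independent* if, for each member $a$, some automorphism maps $a$ to $\sigma a$ and fixes the other members pointwise.

The atoms are *cycle-bounded* if, for every prime $p$, the independent families of $p$-cycles in $\mathbb A$ have bounded size. The bound may depend on $p$.

For $p=2$, independent cycles are Russell's pairs of socks.

**Example 1.** The equality atoms, the random graph, the Henson graphs and the generic partial order have arbitrarily many independent 2-cycles. The random tournament admits no rotation of a 2-cycle, but it has arbitrarily many independent 3-cycles.

Linearly ordered atoms are cycle-bounded. So is the dense circular order: it has rotatable $p$-cycles for every $p$, but never two independent ones. Another cycle-bounded example, due to Cameron, superposes a generic tournament on the leaves of a generic binary tree. Its finite substructures have automorphism groups whose order is both odd and a power of two.

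**Lemma 1.** *If $\mathbb A$ is cycle-bounded then, for every $d$, the groups of automorphisms of finite substructures whose orbits have size at most $d$ have bounded order.*

*Proof.* Let $s$ bound the size of independent families for all primes $p\le d$. Given such a group, take an inclusion-minimal set of orbits $O_1,\dots,O_t$ on whose union it acts faithfully.

By minimality, for each $i$ some nonidentity element acts trivially on all $O_j$ with $j\ne i$. A power of it has prime order $p_i$. By faithfulness this power rotates a $p_i$-cycle in $O_i$, so $p_i\le d$. By homogeneity, the cycles obtained for the same prime are independent. Hence $t\le ds$, and the group has order at most $(d!)^{ds}$. ∎

### 3.1. Indiscernible sequences

Let $(a_i)_{i\in\mathbb Q}$ be a sequence in an orbit-finite set. For finite $F\subseteq\mathbb Q$, let $a_F$ list the $a_i$ with $i\in F$ in increasing order of indices, and let $G_F$ be the stabilizer of this tuple. The sequence is *indiscernible* if the orbit of $a_F$ depends only on $|F|$. An element $y$ of a $G$-set is *algebraic over $F$* if the orbit $G_F\,y$ is finite.

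Suppose that $X$ has arbitrarily large independent families of $p$-cycles. Independence passes to subfamilies, and $\mathbb A$ is $\omega$-categorical. So Ramsey's theorem and compactness give an indiscernible sequence $(a_i)_{i\in\mathbb Q}$ of $p$-cycles in $X$ whose finite subfamilies are all independent.

For finite $E\subseteq\mathbb Q$, an automorphism *realizes* $\gamma\in\mathbb Z_p^E$ if it maps $a_e$ to $\sigma^{\gamma(e)}a_e$ for every $e\in E$.

**Lemma 2.** *For such a sequence, let $y$ be algebraic over $F$. Then every $\gamma\in\mathbb Z_p^E$ that vanishes on $E\cap F$ is realized by an automorphism fixing $y$.*

*Proof.* It suffices to treat the unit vector at some $e\in E\setminus F$. Put $D=(E\cup F)\setminus\{e\}$. The kernel $H$ of the action of $G_F$ on $G_F\,y$ is normal and has finite index in $G_F$.

Choose more than $[G_F:H]$ rationals $e_1,e_2,\dots$ in the same interval of $\mathbb Q\setminus D$ as $e$. By independence, some $g_j$ shifts $a_{e_j}$ and fixes both $a_D$ and the other $a_{e_i}$. For some $i\ne j$ we have $g_i^{-1}g_j\in H$. This element shifts $a_{e_j}$ and fixes $a_D$.

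By indiscernibility, some element of $G_D\le G_F$ maps $a_{e_j}$ to $a_e$. Conjugating by it gives an element of $H$ that shifts $a_e$ and fixes $a_D$. ∎

## 4. Turing machines with atoms

We use the machines of [3]. The states and the work alphabet are arbitrary orbit-finite sets, and the work alphabet contains the input alphabet. The blank symbol, the sets of initial and accepting states, and the transition relation are $G$-invariant. A machine is *deterministic* if it has one initial state and its transition relation is a partial function.

A run stops when it accepts, and a machine *recognizes* the set of words on which it has an accepting run. Its *ambiguity* at $n$ is the supremum, possibly infinite, of the number of accepting runs on a word of length $n$.

Over a finite alphabet without atoms, a deterministic machine only uses $G$-fixed states and symbols. There are finitely many of these, so it behaves as a classical machine. A nondeterministic machine can recognize the age of $\mathbb A$ by guessing atoms. Determinization therefore requires the age to be recursively enumerable.

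**Lemma 3.** *Let the age be recursively enumerable, and let $L\subseteq\Sigma^*$ be recognized by a machine.*

1. *If $\Sigma$ is Helly, then $L$ is recognized by a deterministic machine.*
2. *If $\Sigma$ is hereditarily finite of dimension $d$, then $L$ is recognized with ambiguity at most $(d!)^n$.*

*Proof.* (1) Let $\Sigma$ be $k$-Helly. The *table* of a word is the classical string that lists, for each set of at most $k$ positions, the orbit of the corresponding subword. A deterministic machine computes the table in polynomial time, by loading up to $k$ letters at a time into its state. The table determines the orbit of the word, and hence its membership in $L$.

The tables of words in $L$ form a recursively enumerable set. To see this, enumerate the structures in the age, together with all finite sequences of configurations written with names over those structures. Each condition for being an accepting run, and each entry of the table of its input, depends only on the atomic type of boundedly many names. It can therefore be checked by a finite lookup. The deterministic machine computes the table and then runs a classical semi-decision procedure.

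(2) Consider the alphabet of pairs consisting of a letter $b$ and an enumeration of $\mathrm{at}(b)$. It is $r$-Helly, for the same reason as in Fact 1(1). Guess an enumeration for every input letter, and apply (1) to the preimage of $L$ over this alphabet. ∎

## 5. Determinization is equivalent to Helly

**Theorem 1.** *For finitely homogeneous atoms $\mathbb A$ with recursively enumerable age, the following are equivalent.*

1. *Every hereditarily finite alphabet is standard.*
2. *Every language over a hereditarily finite alphabet that is recognized in nondeterministic polynomial time is recognized by some machine of ambiguity $2^{o(n)}$.*
3. *Every hereditarily finite alphabet is Helly.*
4. *$\mathbb A$ is cycle-bounded.*

*If $\mathbb A$ has weak elimination of imaginaries, the words "hereditarily finite" may be omitted.*

*Proof.* We use three propositions, proved in Sections 5.1–5.3. None of them needs the assumption on the age.

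**Proposition 1.** *Over cycle-bounded atoms, every hereditarily finite alphabet is Helly.*

This gives (4)⇒(3). Lemma 3 gives (3)⇒(1), and (1)⇒(2) is immediate. The next proposition takes the place of the locality assumption of [10].

**Proposition 2.** *Let $(a_i)_{i\in\mathbb Q}$ be an indiscernible sequence in an orbit-finite set. For every orbit-finite set $Y$ there is $m\ge1$ such that every $y\in Y$ algebraic over a finite set $E$ is also algebraic over a finite set $F$ with $|F\cap E|\le m$.*

From it we derive the lower bound.

**Proposition 3.** *Suppose that an orbit-finite set $X$ has arbitrarily large independent families of $p$-cycles. Then there are an alphabet $\Sigma$ and a language $L\subseteq\Sigma^*$ in nondeterministic polynomial time such that every machine recognizing $L$ has ambiguity at least $2^{\varepsilon n}$, for some $\varepsilon>0$ and infinitely many $n$. If $X=\mathbb A$, then $\Sigma$ is hereditarily finite of dimension $3p$.*

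This gives (2)⇒(4). The last assertion of the theorem follows from Section 2.1. ∎

Let $\mathrm P_{\mathbb A}$ and $\mathrm{NP}_{\mathbb A}$ be the classes of languages over hereditarily finite alphabets that are recognized in deterministic and in nondeterministic polynomial time, respectively.

**Corollary 1.** *For finitely bounded homogeneous atoms, $\mathrm P_{\mathbb A}=\mathrm{NP}_{\mathbb A}$ if and only if $\mathbb A$ is cycle-bounded and $\mathrm P=\mathrm{NP}$.*

*Proof.* Equality implies cycle-boundedness by Proposition 3. It implies $\mathrm P=\mathrm{NP}$ by considering alphabets without atoms.

Conversely, let $\mathbb A$ be cycle-bounded and let $L\in\mathrm{NP}_{\mathbb A}$. The alphabet of $L$ is Helly. Since the age is in P, the proof of Lemma 3(1) shows that the tables of words in $L$ form a set in NP. Tables are computed in deterministic polynomial time, so $\mathrm P=\mathrm{NP}$ gives $L\in\mathrm P_{\mathbb A}$. ∎

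### 5.1. Proof of Proposition 1

Let the alphabet have dimension $d$. The stabilizer of a word $v$ preserves $\mathrm{at}(b)$ for each letter $b$ of $v$, so its orbits on $\mathrm{at}(v)$ have size at most $d$. By Lemma 1 there is a constant $s$ such that, for all words $v,v'$,

$$\text{the automorphisms mapping $v$ to $v'$ have at most $s$ distinct restrictions to } \mathrm{at}(v). \tag{1}$$

Let $(w,w')$ be an anomaly of length $n$. For each $j\in[n]$, choose $f_j\in G$ with $f_jw_l=w'_l$ for all $l\ne j$. Say that two indices $i,j$ *clash* if $f_i$ and $f_j$ differ on $\mathrm{at}(w_l)$ for some $l\notin\{i,j\}$. For each clashing pair, fix one such $l$ as its *witness*.

**Claim 1.** *Among any $r+1$ indices, some two clash.*

Suppose that a set $I$ of $r+1$ indices contains no clashing pair. For $x\in\mathrm{at}(w_l)$, put $f(x)=f_j(x)$, where $j\in I\setminus\{l\}$. This does not depend on $j$. Nor does it depend on $l$, because any two positions are avoided by some $j\in I$.

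Any $r$ atoms of $w$ are covered by at most $r$ letters, so $f$ agrees on them with one of the $f_j$. Thus $f$ is an isomorphism between finite substructures. It extends to an automorphism, which maps $w$ to $w'$. This contradiction proves the claim.

Fix $N>(s+1)^3+2$. If $n$ is large enough, then Claim 1 and Ramsey's theorem give $N$ pairwise clashing indices. Choose a set $I$ of $s+1$ of them uniformly at random. The expected number of pairs in $I$ whose witness lies in $I$ is at most

$$\binom{s+1}{2}\frac{s-1}{N-2}<1 .$$

So some choice of $I$ contains none of the witnesses of its pairs. Delete the positions in $I$ from $w$ and $w'$, obtaining $v$ and $v'$. The $s+1$ automorphisms $f_j$ with $j\in I$ map $v$ to $v'$, and they have pairwise distinct restrictions to $\mathrm{at}(v)$. This contradicts (1), so anomalies have bounded length. ∎

### 5.2. Proof of Proposition 2

We first identify the indices on which $y$ really depends. If there are too many of them, we produce more orbits of tuples than Fact 1(2) allows.

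**Essential positions.** Choose a finite $F\supseteq E$ for which the orbit $O(F)=G_F\,y$ has the least possible size, say $\mu$. For any $F'\subseteq\mathbb Q$ with $|F'|=|F|$, put $O(F')=g\,O(F)$, where $ga_F=a_{F'}$. This does not depend on the choice of $g$.

By minimality, $O(F)$ is a single $G_D$-orbit for every finite $D\supseteq F$. By indiscernibility, the same holds for $O(F')$ and every finite $D\supseteq F'$. Taking $D=F'\cup F''$, we see that $O(F')$ and $O(F'')$ are either equal or disjoint. Which case holds depends only on the relative order of $F'$ and $F''$.

By Fact 2(1), there is a set $J$ of positions such that $O(F')=O(F'')$ exactly when $F'$ and $F''$ agree on $J$. Move the points of $F$ at positions outside $J$ slightly, to rationals outside $E$. The resulting set $F'$ satisfies $y\in O(F')$ and $|F'\cap E|\le|J|$. It therefore suffices to bound $M=|J|$ in terms of $Y$.

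Put

$$K=r^2+1,\qquad q=\binom Kr .$$

Let $m$ be given by Fact 2(3) for $s=q+1$, where the colours are the orbits of $r$-tuples of names of elements of $Y$. Suppose, for a contradiction, that $M\ge m$.

Choose $\ell$ such that the number $B_\ell$ of partitions of $[\ell]$ satisfies $B_\ell\ge2\mu^\ell$. This is possible because $B_\ell$ grows superexponentially. Finally, let $k$ be a large integer. None of $F$, $\mu$ and $\ell$ depends on $k$.

**A homogeneous grid.** Let the points of $F$ at positions in $J$ range over small disjoint open intervals, and keep the other points fixed. Identify each interval with $\mathbb Q$. Every $z\in\mathbb Q^M$ then gives a set $F_z$, and the sets $O(F_z)$ are pairwise disjoint. Choose $y_z\in O(F_z)$ and a name $c_z$ of $y_z$ arbitrarily.

By Fact 2(2), we can restrict each coordinate to $\ell k^K$ values so that the orbit of $(c_{z_1},\dots,c_{z_r})$ is a function $\chi$ of the pattern word of $(z_1,\dots,z_r)$. Rename these values $0,\dots,\ell k^K-1$ in increasing order.

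Let $h:[M]\to[q+1]$ be the surjection that Fact 2(3) provides for $\chi$. For $z\in\{0,\dots,\ell k^K-1\}^{q+1}$, write $F[z]$, $y[z]$, $c[z]$ for $F_{z\circ h}$, $y_{z\circ h}$, $c_{z\circ h}$. Then:

* (a) the elements $y[z]$ are pairwise distinct, because $h$ is onto;
* (b) the orbit of $(c[z_1],\dots,c[z_r])$ depends only on the reduction of the pattern word of $(z_1,\dots,z_r)$.

**Adding a coordinate that the names do not detect.** Let $P=\{0,\dots,k-1\}^K$. For $x\in P$ and $T\subseteq[K]$, let $x_T$ be the number whose base-$k$ digits are the $x_t$ with $t\in T$, in order. List the $r$-element subsets of $[K]$ as $T_1,\dots,T_q$. For $0\le\lambda<\ell$, define

$$z(x)=(x_{T_1},\dots,x_{T_q},\ x_{T_1}),\qquad z(x,\lambda)=(x_{T_1},\dots,x_{T_q},\ \ell\,x_{[K]}+\lambda).$$

**Claim 2.** *For every function $\delta:P\to\{0,\dots,\ell-1\}$ there is $g_\delta\in G$ such that*

$$g_\delta\,y[z(x)]=y[z(x,\delta(x))]\quad\text{for all }x\in P .$$

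Consider $x^1,\dots,x^r\in P$, not necessarily distinct. The tree of their prefixes has at most $r-1$ branching nodes. Hence some $T_i$ contains, for every two distinct strings among them, the first position at which they differ. The pattern of $x^1_{T_i},\dots,x^r_{T_i}$ is therefore the one given by the lexicographic order on $P$.

This is also the pattern in the last coordinate of the points $z(x^j,\delta(x^j))$. So their last coordinate repeats an earlier pattern, and so does the last coordinate of the points $z(x^j)$. The first $q$ coordinates of the two $r$-tuples coincide, so their pattern words have the same reduction.

By (b) and Fact 1(1), the sequences of names $(c[z(x)])_{x\in P}$ and $(c[z(x,\delta(x))])_{x\in P}$ lie in the same orbit. This proves the claim.

**Counting orbits.** All coordinates of the points $z(x)$ are smaller than $k^r$. Hence the set $D=\bigcup_{x\in P}F[z(x)]$ has at most $|F|\,k^r$ elements. To a tuple of functions $\vec\delta=(\delta_1,\dots,\delta_\ell)$ we assign two objects:

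* the tuple $A(\vec\delta)=(g_{\delta_1}a_D,\dots,g_{\delta_\ell}a_D)$;
* its *profile*, which records for each $x\in P$ the partition of $[\ell]$ according to equality of the elements $g_{\delta_i}y[z(x)]$, $i\in[\ell]$.

By (a) and Claim 2, the partition at $x$ is the kernel of $i\mapsto\delta_i(x)$. Thus all $B_\ell^{|P|}$ possible profiles occur.

Fix $\vec\delta$, and suppose that $\pi A(\vec\delta')=A(\vec\delta)$ for some $\vec\delta'$ and $\pi\in G$. Then $g_{\delta_i}^{-1}\pi g_{\delta'_i}\in G_D$, and so

$$\pi g_{\delta'_i}\,y[z(x)]\ \in\ g_{\delta_i}\,O(F[z(x)])\qquad(i\in[\ell],\ x\in P).$$

The elements on the left determine the profile of $\vec\delta'$. Each set on the right has $\mu$ elements and does not depend on $\vec\delta'$. So one orbit of tuples $A(\vec\delta)$ accounts for at most $\mu^{\ell|P|}$ profiles. These tuples therefore lie in at least

$$(B_\ell/\mu^\ell)^{|P|}\ \ge\ 2^{k^{r^2+1}}$$

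different orbits. But they all have the same length, at most $\ell|F|k^r$, so by Fact 1(2) they lie in $2^{O(k^{r^2})}$ orbits. For large $k$ this is a contradiction. Hence $|J|<m$. ∎

### 5.3. Proof of Proposition 3

**The language.** For disjoint $p$-cycles $a,b,c$ in $X$ and $t\in\mathbb Z_p$, let

$$[a,b,c]_t=\{(\sigma^ia,\sigma^jb,\sigma^lc)\ :\ i+j+l=t\}.$$

These sets form the alphabet $\Sigma$. In the terminology of [10], they encode the cosets of an almost-direct product of three copies of $\mathbb Z_p$.

A word belongs to $L$ if one can select a triple from each letter so that any two selected cycles that are shifts of each other are equal. A machine can guess the triples and compare them in polynomial time.

**The inputs.** Fix an indiscernible sequence of independent cycles as in Section 3.1. There is $\eta>0$ such that, for infinitely many $n$, there is a 3-regular bipartite graph $(V,E)$ on $n$ vertices in which every set $U$ of at most $n/2$ vertices has at least $\eta|U|$ outgoing edges (see, for instance, [12]).

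After $f$ edges are deleted, the components with at most $n/2$ vertices have total size at most $2f/\eta$. Consequently,

$$\text{deleting fewer than } \eta n/8 \text{ edges leaves a component with more than } 3n/4 \text{ vertices.}\tag{2}$$

Identify $E$ with a subset of $\mathbb Q$, and order $V$ arbitrarily. For $\tau\in\mathbb Z_p^V$, let $w_\tau$ be the word whose letter at $v$ is $[a_e,a_{e'},a_{e''}]_{\tau(v)}$, where $e<e'<e''$ are the edges at $v$.

For $\gamma\in\mathbb Z_p^E$, put $\partial\gamma(v)=\sum_{e\ni v}\gamma(e)$. An automorphism realizing $\gamma$ maps $w_\tau$ to $w_{\tau+\partial\gamma}$. Moreover, $w_\tau\in L$ exactly when $\tau$ lies in the image of $\partial$.

Let $\mathrm{sg}(v)=\pm1$ according to the side of $v$, and let $\theta_v\in\mathbb Z_p^V$ have value $\mathrm{sg}(v)$ at $v$ and $0$ elsewhere. Since $\sum_v\mathrm{sg}(v)\,\partial\gamma(v)=0$ for every $\gamma$, we have

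$$w_0\in L,\qquad w_{\theta_v}\notin L .$$

A path from $u$ to $v$ yields a vector $\gamma$, supported on its edges, with $\partial\gamma=\theta_u-\theta_v$: give each edge the sign of the vertex from which it is traversed.

**Pinning down a run.** Consider any machine recognizing $L$. Let $Y$ be the disjoint union of its states and its work alphabet, and take $m$ from Proposition 2. Suppose that the machine has a finite number $R$ of accepting runs on $w_0$, and let $\rho$ be one of them. We call the states and symbols in its configurations the *entries* of $\rho$.

Let $Z$ be the group of automorphisms that realize some $\gamma$ with $\partial\gamma=0$. It fixes $w_0$, so the $Z$-orbit of $\rho$ has at most $R$ elements. Since $G_E\le Z$, every entry $y$ is algebraic over $E$. By Proposition 2, it is algebraic over some $F_y$ with $|F_y\cap E|\le m$.

Choose entries $y_1,\dots,y_t$ one at a time, each strictly decreasing their common stabilizer in $Z$, until this is no longer possible. Then $t\le\log_2R$, and

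$$\text{every element of $Z$ that fixes } y_1,\dots,y_t \text{ fixes } \rho.\tag{3}$$

We show that $m(t+1)\ge\eta n/8$. This gives $R\ge2^{\eta n/(8m)-1}$, which proves the proposition. Suppose otherwise, and put

$$S=E\cap(F_{y_1}\cup\dots\cup F_{y_t}),\qquad S_y=S\cup(E\cap F_y).$$

By (2), deleting $S$ leaves a component $C$ with more than $3n/4$ vertices. Likewise, for every entry $y$, deleting $S_y$ leaves a component $C_y\subseteq C$ with more than $3n/4$ vertices.

Fix $o\in C$. For each $v\in C$, a path from $o$ to $v$ that avoids $S$ yields $\gamma_v$ with $\partial\gamma_v=\theta_o-\theta_v$. By Lemma 2, applied to the tuple $(y_1,\dots,y_t)$, some $g_v$ realizes $\gamma_v$ and fixes $y_1,\dots,y_t$. Then $g_v\rho$ is an accepting run on $w_{\theta_o-\theta_v}$.

**Claim 3.** *For every entry $y$, the element $g_vy$ is the same for all $v\in C_y$.*

Let $u,v\in C_y$. A path avoiding $S_y$ yields $\gamma$ with $\partial\gamma=\theta_u-\theta_v$. By Lemma 2, some $g$ realizes $\gamma$ and fixes $y_1,\dots,y_t,y$. The automorphism $g_v^{-1}g_ug$ realizes $-\gamma_v+\gamma_u+\gamma$, which lies in the kernel of $\partial$. It also fixes $y_1,\dots,y_t$, so by (3) it fixes $y$. Hence $g_vy=g_ugy=g_uy$, as claimed.

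**A majority vote.** Replace every entry $y$ of $\rho$ by the common value from Claim 3, and keep the head movements. Call the result $\rho^*$.

Any four of the sets $C_y$ intersect. So any four entries of $\rho^*$ agree with the corresponding entries of a single accepting run $g_v\rho$. Once the head movements are fixed, each condition for being an accepting run involves at most four entries: in the largest case, the two states and two symbols of a transition. Thus $\rho^*$ is an accepting run.

To find its input, let $y$ be the letter of $w_0$ at $u$, and choose $v\in C_y\setminus\{u\}$. Then $g_vy$ is the letter of $w_{\theta_o-\theta_v}$ at $u$, which is also the letter of $w_{\theta_o}$ at $u$. So the machine accepts $w_{\theta_o}\notin L$, a contradiction. ∎

## 6. Undecidability

Over the equality atoms, the standard alphabets have an effective characterization [9]. When the atoms are the input, no such procedure exists.

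**Theorem 2.** *Given a deterministic two-counter machine $\mathcal M$, one can compute a universal sentence defining the age of a finitely homogeneous structure $\mathbb A_{\mathcal M}$ with the following property. All hereditarily finite alphabets over $\mathbb A_{\mathcal M}$ are standard if and only if $\mathcal M$, started with empty counters, does not halt. Hence the conditions of Theorem 1 are undecidable for finitely bounded homogeneous atoms.*

*Proof.* We first express halting by the existence of a finite symmetric model. We then place such models in an amalgamation class without creating other rotatable cycles.

**Symmetric models.** Take a 4-ary relation $\sqsubseteq$, read as a binary relation on pairs, and a 5-ary relation $C_q$ for each control state $q$. Let $q_0$ be the initial state. The universal sentence $\varphi$ says the following.

* The relation $\sqsubseteq$ is a total preorder on ordered pairs. For its equivalence $\approx$, if $(x,y)\approx(x,z)$ then $y=z$.
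* If $x\ne y$, then $C_{q_0}(x,y,x,x,x)$.
* Let $x\ne y$. Read $x$ as zero, and read $(x,y)\approx(u,u')$ as $u'=u+1$. Suppose that $C_q(x,y,t,u,v)$ and $t'=t+1$ hold, and that under this reading an instruction of $\mathcal M$ turns $(q,u,v)$ into $(q',u',v')$. Then $C_{q'}(x,y,t',u',v')$ holds and $t'\ne x$.

We claim that, for a prime $p$, the sentence $\varphi$ has a translation-invariant model on $\mathbb Z_p$ exactly when $\mathcal M$ halts in fewer than $p$ steps.

In such a model, translations fix every class of the finite total preorder. So pairs with equal differences are equivalent, and by the first axiom no other pairs are. Take $x=0$ and $y=1$. By induction on $j<p$, if the configuration after $j$ steps is $(q,u,v)$, then $C_q(0,1,j,u,v)$ holds. The zero tests are correct because $u,v\le j<p$. A $p$-th step would give $t'=0$, violating the last axiom.

Conversely, suppose that $\mathcal M$ halts in fewer than $p$ steps. Order pairs by their differences, taken in $\{0,\dots,p-1\}$. For $c\ne0$, let

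$$C_q(x,\ x+c,\ x+jc,\ x+uc,\ x+vc)$$

hold when the configuration after $j$ steps is $(q,u,v)$, and let $C_q$ contain no other tuples. This is a translation-invariant model of $\varphi$.

**The atoms.** Add a symmetric irreflexive relation, whose pairs we call *red*, and a strict partial order $<$. Require that no red pair is comparable. Call an ordered pair of distinct elements *neutral* if it is neither red nor comparable. Add a 4-ary relation $\prec$, and require that:

* $\prec$ is a strict linear order on the neutral pairs, and relates nothing else;
* every red clique satisfies $\varphi$.

All these conditions are universal. To amalgamate two finite models, take their disjoint union over the common substructure and close $<$ transitively. This does not change $<$ inside either model. The new pairs are comparable or neutral, so every red clique lies within one of the two models. Finally, extend the two orders $\prec$, which agree on their common part, to a linear order on all neutral pairs. By Fraïssé's theorem, the finite models form the age of a homogeneous structure $\mathbb A_{\mathcal M}$.

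Suppose that an automorphism rotates a $p$-cycle in $\mathbb A_{\mathcal M}$. The cycle contains no comparable pair, since the rotations of that pair would form a cycle of $<$. It contains no neutral pair, since a finite linear order has no nontrivial automorphism. So it is a red clique carrying a translation-invariant model of $\varphi$, and $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts in fewer than $p$ steps. Take any number of copies of the model on $\mathbb Z_p$. Make each copy a red clique, and put all elements of earlier copies below all elements of later ones. There are no neutral pairs, so this structure belongs to the age. Each copy can be rotated separately, so the copies form an independent family.

Thus $\mathbb A_{\mathcal M}$ is cycle-bounded exactly when $\mathcal M$ does not halt. Theorem 1 and the undecidability of halting for two-counter machines [13] complete the proof. ∎

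**Remark.** One case is not settled here. Over atoms without weak elimination of imaginaries, an input alphabet need not be isomorphic to a hereditarily finite one. Proposition 3 still gives a necessary condition for all orbit-finite alphabets to be standard: for every prime $p$, the independent families of $p$-cycles must have bounded size in every orbit-finite set. We do not know whether this condition is also sufficient.
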